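# What One Agent Learns in Distributed Primal Decomposition: An Inverse Spectral Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed primal decomposition with unknown costs, each agent optimizes an estimate of its cost and sends only a multiplier to its neighbors. We ask what an agent can learn about the other $n$ agents by choosing the errors of its own estimate. We prove that, on every connected graph and for almost all positive cost curvatures, its own scalar allocation determines the whole graph and every curvature, up to relabeling. Vanishing errors suffice, even while the others are still learning, provided they dominate the square roots of the step-size and of the others' errors. The dependence on the others' errors is sharp. If the others use exact quadratic costs, one wrong estimate and $4n+1$ observations suffice. The core of the analysis is an inverse spectral theorem: a graph with rational edge weights and generic node masses is determined, together with the masses, by its linear response at a single node.

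**Index Terms:** Distributed Optimization, Cost Function Estimation, Privacy, Inverse Spectral Problems

## I. Introduction

In constraint-coupled optimization, agents with private costs and constraints share a resource. Primal decomposition lets them negotiate their shares by exchanging prices with neighbors [2]. Camisa, Benevento and Notarstefano [1] extended this method to costs that are learned online, allowing any sequence of estimates that converges uniformly. They also note that the method protects private information, since only multipliers are transmitted.

These two features interact. An agent that is free to choose its estimation errors can use them to excite the network, and can then watch its own allocation respond. We ask how much this reveals.

Related work on inference in decentralized algorithms assumes that the graph is known. Yan et al. [3] treat subgradients as arbitrary unknown inputs, and show that recovering all of them requires a link from every agent. El Mrini, Cyffers and Bellet [4] recover data of distant agents using the gossip matrix. Here both the graph and the costs are unknown, and the costs enter the dynamics as coefficients.

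This leads to an inverse spectral problem. By the theory of Stieltjes strings, a weighted path with node masses is determined among paths by its response at one end [5]. Extensions treat star-shaped graphs [6], and known graphs observed on a zero forcing set [7]. Blåsten, Isozaki, Lassas and Lu [8] recover an unknown graph, for all weights, under a Two-Points Condition. That condition requires several observed nodes, whose distances must distinguish all the others.

Our contributions are the following.

1. We prove that one observed node suffices on every connected graph when the masses are generic. To our knowledge, this is the first such result for linear networks with no restriction on the topology or the observed node.
2. We show that an agent running the algorithm of [1] can measure the required response, despite nonsmooth costs and the learning errors of the others.
3. We determine how fast the probing errors may decay before those learning errors can hide the costs.

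The principle that generic real parameters can encode a graph appears in [9] for metric graphs and in [10] for unlabeled distances. As in [10], we compare the sets of all data that two graphs can produce. We also use Friedland's count for the multiplicative inverse eigenvalue problem [11]. The new step is Proposition IV.5, which recovers the graph from the regime of widely separated masses.

Section II states the problem and Section III describes the probing algorithm. Section IV contains preliminary results, and Section V proves the main theorems. Section VI gives examples and sharpness results.

## II. Problem Statement

### A. Primal Decomposition with Estimated Costs

Agents $0,1,\dots,n$ wish to solve

$$\min_{x_i\in X_i}\ \sum_{i=0}^n f_i(x_i)\quad\text{subject to}\quad \sum_{i=0}^n g_i(x_i)\le b,$$

where $b\in\mathbb R$. They communicate over a connected undirected graph $\mathcal G$ with positive rational edge weights $w_{ij}$. In [1] all weights equal one.

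Fix a penalty $M>0$ and initial allocations with $\sum_i y_i^0=b$. At iteration $t$, agent $i$ obtains an estimate $f_i^t$ from its oracle and solves

$$p_i^t(y_i^t)=\min\{f_i^t(x_i)+M\rho_i:\ g_i(x_i)\le y_i^t+\rho_i,\ x_i\in X_i,\ \rho_i\ge0\}.\tag{1}$$

It sends its neighbors a multiplier $\mu_i^t$ of the first constraint, and updates

$$y_i^{t+1}=y_i^t+\alpha_t\sum_jw_{ij}(\mu_i^t-\mu_j^t).$$

The following assumptions hold throughout.

**Assumption II.1 (Costs and oracles).** For $i\ge1$, the set $X_i$ is nonempty, compact and convex. The functions $f_i,f_i^t,g_i$ are finite and convex on the ambient space, and $\delta_i^t=\max_{X_i}|f_i^t-f_i|\to0$.

**Assumption II.2 (Step-sizes).** The step-sizes satisfy $\alpha_t>0$, $\alpha_t\to0$ and $\sum_t\alpha_t=\infty$.

Agent $0$ is the observer. It chooses $u^t=\mu_0^t$ in a compact interval $J\subset(0,M)$. Let $L$ be the Laplacian with row and column $0$ deleted. It is positive definite, and we put $G=L^{-1}$. Stacking the variables of agents $1,\dots,n$ gives

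$$y^{t+1}=y^t+\alpha_tL(\mu^t-u^t\mathbf 1),\qquad y_0^t=b-\mathbf 1^\top y^t.\tag{2}$$

We write

$$\tau_t=\sum_{s<t}\alpha_s,\qquad \eta_t=\sup_{s\ge t}\Big(\alpha_s+\sum_{i\ge1}\delta_i^s\Big).$$

### B. Networks and Their Responses

Let $p_i$ be the value of (1) with $f_i$ in place of $f_i^t$. The *demand* of agent $i$ at a price $\lambda\in(0,M)$ is

$$D_i(\lambda)=\operatorname*{argmin}_y\ \big(p_i(y)+\lambda y\big).$$

A price is *regular* if, for all $i\ge1$,

$$D_i(\lambda)=\{\bar y_i\},\qquad D_i(\lambda+h)=\bar y_i-c_ih+o(h),$$

with $0\le c_i<\infty$. Demands are nonincreasing, so almost every price is regular. We call $c_i$ the *slope* of agent $i$. Where $p_i$ is smooth and has positive curvature, $c_i=1/p_i''(\bar y_i)$. The slopes play the role of node masses.

A *network of order $n$* is a pair $(\mathcal G,c)$ with $c\in\mathbb R^n_{>0}$. Two networks are *isomorphic* if a relabeling that fixes node $0$ matches their weights and slopes. With $C=\operatorname{diag}(c)$, the *response* of a network is

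$$r(\tau)=\mathbf 1^\top C\big(I-e^{-\tau(GC)^{-1}}\big)\mathbf 1.\tag{3}$$

Some slopes may vanish, for example when an agent is at a capacity limit. Let $A=\{i:c_i>0\}$. Then $(G_{AA})^{-1}$ is the grounded Laplacian of a connected graph on $\{0\}\cup A$, the Kron reduction of $\mathcal G$ [12]. Its weights are rational. We call this graph, with slopes $c_A$, the *visible network* at $\lambda$. When all slopes are positive, it is $(\mathcal G,c)$ itself.

## III. Probing Through the Cost Oracle

The observer holds a price, raises it slightly, and records the resource that flows toward it. It chooses iterations $s_1<t_1<s_2<t_2<\cdots$ with $\tau_{s_{k+1}}-\tau_{t_k}\ge1$. It also chooses prices $\lambda_k$ and amplitudes $\epsilon_k>0$ with $\lambda_k,\lambda_k+\epsilon_k\in J$. Put $T_k=\tau_{t_k}-\tau_{s_k}$.

> **Algorithm 1: Price Probing (agent 0)**
>
> For $k=1,2,\dots$
>
> **Hold:** send $u^t=\lambda_k$ for $s_k\le t<t_k$.
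>
> **Step:** send $u^t=\lambda_k+\epsilon_k$ for $t_k\le t<s_{k+1}$.
>
> **Record:** set $\hat r_k(\tau_t-\tau_{t_k})=(y_0^t-y_0^{t_k})/\epsilon_k$ for $t_k\le t\le s_{k+1}$, and interpolate linearly.

The algorithm reads only $y_0^t$. It is therefore unaffected if the neighbors' messages are securely aggregated.

Its messages are also those of a legitimate agent. We show below that $y_0^t$ is bounded. Take $g_0(x)=x$, an interval $X_0$ containing every $y_0^t$ in its interior, and $f_0^t(x)=-u^tx$. The unique multiplier of (1) is then $u^t$. If $u^t\to\lambda$, these estimates converge uniformly to $f_0(x)=-\lambda x$, as required in [1].

## IV. Algorithm Analysis: Preliminary Results

We first show that Algorithm 1 measures the response. We then study how the response depends on the graph.

### A. Review of the Primal Functions

The functions $p_i$ and $p_i^t$ are convex, with slope $-M$ far to the left and slope $0$ far to the right. Moreover, $-\mu_i^t\in\partial p_i^t(y_i^t)$ and $0\le\mu_i^t\le M$ [1, Lemmas IV.2–IV.4].

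Put $P(y)=\sum_{i\ge1}p_i(y_i)$ and $P_u(y)=P(y)+u\mathbf 1^\top y$. Since $|p_i^t-p_i|\le\delta_i^t$,

$$P(y)\ge P(y^t)-(\mu^t)^\top(y-y^t)-2\eta_t\qquad\text{for all }y.\tag{4}$$

That is, $-\mu^t$ is a $2\eta_t$-subgradient of $P$ at $y^t$. We use the norm $\|y\|^2=y^\top Gy$. The next lemma is proved in the Appendix.

**Lemma IV.1.** *Let $\lambda$ be regular.*

*(i) On each bounded set, $P_\lambda(y)-P_\lambda(\bar y)\ge\sigma\|y-\bar y\|^2$ for some $\sigma>0$.*

*(ii) As $h\to0$ in $\mathbb R^n$, the vector $-(\lambda\mathbf 1+h)$ is an $o(|h|^2)$-subgradient of $P$ at $\bar y-Ch$.*

### B. The Records Approximate the Response

**Lemma IV.2.** *The allocations are bounded. Let $\lambda$ be regular, and let $r$ be the response of the visible network. There are constants $K,\sigma>0$ and a function $\kappa(\epsilon)=o(\epsilon^2)$ such that, whenever $\lambda_k=\lambda$,*

$$\sup_{[0,1]}|\hat r_k-r|^2\le K\,\frac{e^{-\sigma T_k}+\eta_{s_k}+\kappa(\epsilon_k)}{\epsilon_k^2}.\tag{5}$$

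*Proof.* Constants may change from line to line. By (2), (4) and the boundedness of the multipliers,

$$\|y^{t+1}-y\|^2\le\|y^t-y\|^2-2\alpha_t\big(P_{u^t}(y^t)-P_{u^t}(y)\big)+K\alpha_t\eta_t.\tag{6}$$

The functions $P_u$ are coercive, uniformly in $u\in J$. Taking $y=0$ shows that $\|y^t\|$ decreases whenever it is large. The increments are bounded, so $y^t$ is bounded.

During the hold, (6) and Lemma IV.1(i) give

$$\|y^{t+1}-\bar y\|^2\le(1-\sigma\alpha_t)\|y^t-\bar y\|^2+K\alpha_t\eta_{s_k},$$

where we decrease $\sigma$ so that $\sigma\alpha_t\le1$. Hence

$$\|y^{t_k}-\bar y\|^2\le K(e^{-\sigma T_k}+\eta_{s_k}).\tag{7}$$

For the step, define $\xi(\tau)$ to be zero outside $A$, with

$$\xi_A(\tau)=C_{AA}\big(I-e^{-\tau(G_{AA}C_{AA})^{-1}}\big)\mathbf 1,$$

and put $\phi=\mathbf 1-G\dot\xi$. Then $\xi=C\phi$, $\dot\xi=L(\mathbf 1-\phi)$ and $r=\mathbf 1^\top\xi$. Both $\phi$ and $\ddot\xi$ are bounded. Set

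$$\hat y^t=\bar y-\epsilon_k\xi(\tau_t-\tau_{t_k}),\qquad \hat\mu^t=\lambda\mathbf 1+\epsilon_k\phi(\tau_t-\tau_{t_k}).$$

This pair satisfies the recursion in (2) up to $O(\alpha_t^2)$. By Lemma IV.1(ii), $-\hat\mu^t$ is a $\kappa(\epsilon_k)$-subgradient of $P$ at $\hat y^t$. Adding that inequality to (4) yields

$$(\mu^t-\hat\mu^t)^\top(y^t-\hat y^t)\le2\eta_t+\kappa(\epsilon_k).$$

Since $\alpha_t\le\eta_t$, it follows that

$$\|y^{t+1}-\hat y^{t+1}\|^2\le\|y^t-\hat y^t\|^2+K\alpha_t\big(\eta_{s_k}+\kappa(\epsilon_k)\big).$$

Sum from $t_k$, and use (7) and $y_0^t=b-\mathbf 1^\top y^t$. This proves (5) at the recorded times up to the first one that is at least $1$. Interpolation adds an error $O(\eta_{s_k})$, which is absorbed in the bound. ∎

### C. The Profile of a Graph

Write $G=R^\top R$, with $R$ upper triangular and $R_{ii}>0$. Define

$$U=R\operatorname{diag}(R_{ii})^{-1},\qquad\beta=R^{-\top}\mathbf 1,\qquad a_i=R_{ii}^2c_i.$$

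The matrix $U$ is upper triangular with unit diagonal. We call $(U,\beta)$ the *profile* of the graph. It depends on the numbering of the nodes.

Let $\theta_1\ge\dots\ge\theta_n>0$ be the eigenvalues of

$$B=RCR^\top=U\operatorname{diag}(a)U^\top.$$

Let $o_i$ be corresponding orthonormal eigenvectors, and put $\omega_i=(\beta^\top o_i)^2$. Since $GC=R^\top BR^{-\top}$ and $\mathbf 1=R^\top\beta$, we have

$$r(\tau)=\sum_i\omega_i\theta_i(1-e^{-\tau/\theta_i}),\qquad m_k(c):=\mathbf 1^\top C(GC)^{k-1}\mathbf 1=\sum_i\omega_i\theta_i^k.\tag{8}$$

**Lemma IV.3.** *The profile determines the numbered weighted graph, and $\beta\ge0$. If nodes $1,\dots,n$ are numbered by nonincreasing hop distance from $0$, then*

$$\sum_{l=i}^j\beta_lU_{lj}>0\qquad\text{for all }i\le j.\tag{9}$$

*Proof.* From $R^\top\beta=\mathbf 1$ we get $R_{jj}=1/(U^\top\beta)_j$. This determines $R$ and $L$. The weights of the edges at $0$ are the entries of $L\mathbf 1$.

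Fix $i$, put $F=\{1,\dots,i-1\}$, and let $h_j=\sum_{l\ge i}\beta_lR_{lj}$. Triangularity gives

$$h=\mathbf 1-G_{\cdot F}(G_{FF})^{-1}\mathbf 1_F.$$

Thus $h$ vanishes on $F$, and $L(h-\mathbf 1)$ vanishes outside $F$. With $h_0=1$, the function $h$ is harmonic at nodes $i,\dots,n$. Hence $h_j$ is the probability that the weighted random walk from $j$ reaches $0$ before $F$. In particular, $\beta_i=h_i/R_{ii}\ge0$.

Under the stated numbering, the intermediate nodes of a shortest path from $j\ge i$ to $0$ have indices larger than $j$. The path avoids $F$, so $h_j>0$. Dividing by $R_{jj}$ gives (9). ∎

### D. Widely Separated Slopes Reveal the Profile

In this subsection $(U,\beta)$ is any pair consisting of a real unit upper triangular matrix and a real vector. We prescribe the eigenvalues of $B$ and solve for $a$.

For $S\subseteq\{1,\dots,n\}$, let $\Gamma_S$ be the Gram determinant of the columns of $U$ indexed by $S$. Write $a^S=\prod_{i\in S}a_i$, and similarly for other vectors. The eigenvalues of $B$ are $\theta_1,\dots,\theta_n$ exactly when

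$$\sum_{|S|=k}\Gamma_Sa^S=\sum_{|S|=k}\theta^S,\qquad k=1,\dots,n.$$

Put $z_i=\theta_{i+1}/\theta_i$ and $a_i=\theta_iv_i$. For $S=\{j_1<\dots<j_k\}$, define the monomial

$$N_S(z)=\frac{\theta^S}{\theta_1\cdots\theta_k}=\prod_{l=1}^k\ \prod_{i=l}^{j_l-1}z_i.$$

The equations become

$$\sum_{|S|=k}N_S(z)\,(\Gamma_Sv^S-1)=0,\qquad k=1,\dots,n.\tag{10}$$

At $z=0$ only $S=\{1,\dots,k\}$ survives, and its Gram determinant is $1$. So (10) reads $v_1\cdots v_k=1$. The solution is $v=\mathbf 1$, and the Jacobian there is triangular and invertible.

The implicit function theorem gives a locally unique analytic solution $v(z)$ near $z=0$. We call it the *principal branch*. For small positive $z$ the eigenvalues are simple, so the branch defines real analytic functions $\omega_i(z)$.

A superscript $-$ refers to the pair obtained by deleting the last index, and a superscript $+$ to the pair obtained by deleting the first.

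**Lemma IV.4.** *Let $n\ge2$. With the other ratios fixed, small and positive,*

$$\lim_{z_{n-1}\to0}\omega=(\omega^-,\beta_n^2),\qquad\lim_{z_1\to0}(\omega_2,\dots,\omega_n)=\omega^+.$$

*Proof.* At $z_{n-1}=0$, the sets containing $n$ disappear from the first $n-1$ equations of (10). These become the equations for $U^-$. Fix $\theta_1,\dots,\theta_{n-1}$ and let $\theta_n\to0$. Then $B\to\operatorname{diag}(B^-,0)$, which has simple eigenvalues. This gives the first limit.

At $z_1=0$, only sets containing $1$ survive. For those sets $\Gamma_S=\Gamma^+_{S\setminus\{1\}}$, because the first column of $U$ is $e_1$. Hence $v_1=1$, and the other equations are those for $U^+$.

Fix $\theta_2,\dots,\theta_n$ and let $\theta_1\to\infty$. Then $B=a_1e_1e_1^\top+O(1)$, and its lower right block tends to $B^+$. Up to sign, $o_1\to e_1$. By orthogonality, the first entries of $o_2,\dots,o_n$ tend to zero. Rows $2,\dots,n$ of the eigenvalue equations then show that their remaining entries tend, up to sign, to the eigenvectors of $B^+$. ∎

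The next result is the central step of the analysis.

**Proposition IV.5.** *Suppose that $(U,\beta)$ satisfies (9) and that $\beta'\ge0$. If $(U,\beta)$ and $(U',\beta')$ give the same $\omega(z)$ for all small positive $z$, then they are equal.*

*Proof.* We use induction on $n$. Condition (9) implies $\beta>0$, so for $n=1$ the claim follows from $\beta_1^2=\beta_1'^2$.

Let $n\ge2$. Condition (9) survives deletion of the first or last index. By Lemma IV.4 and induction, the pairs agree after either deletion. Therefore

$$\beta'=\beta,\qquad U'=U+\Delta e_1e_n^\top$$

for some real $\Delta$. We must show that $\Delta=0$. Normalize $\theta_1=1$ and let $z\to0$.

We first compare the branches. The determinants $\Gamma_S$ and $\Gamma_S'$ agree if $n\notin S$. They also agree if $1\in S$, by a column operation. For every remaining set of size $k$,

$$N_S(z)\le\frac{\theta_2\cdots\theta_k\,\theta_n}{\theta_1\cdots\theta_k}=\theta_n.$$

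Thus $v(z)$ solves the primed system (10) up to $O(\theta_n)$. The Jacobian of that system is invertible at $(v,z)=(\mathbf 1,0)$, so $v'-v=O(\theta_n)$. In particular,

$$a_l'-a_l=O(\theta_l\theta_n)=o(\theta_n)\qquad(l\ge2).\tag{11}$$

Next we compare the top eigenvectors. Let $\bar u_l$ be column $l$ of $U$ without its first entry, and define $\bar\beta$ likewise. Splitting off the first coordinate, the lower blocks of $B$ are

$$B_{21}=\sum_{l\ge2}a_lU_{1l}\bar u_l,\qquad B_{22}=\sum_{l\ge2}a_l\bar u_l\bar u_l^\top.$$

Both tend to zero. By (11),

$$B_{21}'-B_{21}=\Delta\theta_n\bar u_n+o(\theta_n),\qquad B_{22}'-B_{22}=o(\theta_n).$$

An eigenvector of $B$ for the eigenvalue $1$ is $(1,\zeta)$, where $\zeta=(I-B_{22})^{-1}B_{21}$. Hence $\zeta,\zeta'\to0$ and

$$\zeta'-\zeta=\Delta\theta_n\bar u_n+o(\theta_n).$$

Finally, $\omega_1=(\beta_1+\bar\beta^\top\zeta)^2/(1+|\zeta|^2)$. This function of $\zeta$ has gradient $2\beta_1\bar\beta$ at zero, so

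$$0=\omega_1'-\omega_1=2\Delta\,\beta_1(\bar\beta^\top\bar u_n)\,\theta_n+o(\theta_n).$$

By (9), both $\beta_1$ and $\bar\beta^\top\bar u_n=\sum_{l=2}^n\beta_lU_{ln}$ are positive. Therefore $\Delta=0$. ∎

## V. Algorithm Analysis: Identification Result

### A. An Inverse Spectral Theorem

We now pass from widely separated slopes to almost all slopes. We use the following standard facts about complex algebraic sets, for which [13] is a reference.

- Projections of constructible sets are constructible. A constructible subset of $\mathbb C^n$ either lies in a hypersurface or contains the complement of one.
- The irreducible components of a set defined by polynomials of degrees $d_1,\dots,d_m\ge1$ have total degree at most $\prod_i d_i$ (Bézout's inequality).
- The closure of a linear projection of an irreducible variety has no larger degree. A proper irreducible subvariety of degree $d$ lies in a hypersurface of degree at most $d$.

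**Theorem V.1.** *Let $\mathcal G$ and $\mathcal G'$ be connected graphs on $\{0,\dots,n\}$ with positive real weights. There is a nonzero polynomial $\Psi$, of degree at most $(n!)^2+n^2$, such that for every $c>0$ with $\Psi(c)\ne0$:*

*(i) the response of $(\mathcal G,c)$ contains $n$ distinct decaying exponentials;*

*(ii) every network $(\mathcal G',c')$ with the same response is isomorphic to $(\mathcal G,c)$.*

*Proof.* Number $\mathcal G$ so that (9) holds. The elementary symmetric functions of the eigenvalues of $GC$ are

$$E_k(c)=\sum_{|S|=k}\det(G_{SS})\,c^S.$$

Consider the algebraic set

$$Z=\{(c,c')\in\mathbb C^{2n}:\ E_k(c)=E_k'(c'),\ m_k(c)=m_k'(c'),\ k=1,\dots,n\}.$$

Call a pair *trivial* if $c'$ is the image of $c$ under a weight-preserving isomorphism $\mathcal G\to\mathcal G'$ fixing $0$. Let $W$ be the set of first components of nontrivial pairs in $Z$. It is constructible.

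*Step 1: all solutions with a separated spectrum.* Let $\Theta$ be the connected open set of spectra with $\theta_1>0$ and $0<z_i<z_0$, for a sufficiently small $z_0$. The principal branch of $\mathcal G$ gives slopes $c(\theta)$.

Each numbering $\pi$ of the nodes $1,\dots,n$ of $\mathcal G'$ has its own profile and principal branch. These give slopes $c^\pi(\theta)$ and functions $\omega^\pi(z)$. The entries of $c^\pi(\theta)$ decrease strictly in the order $\pi$. We therefore have $n!$ distinct solutions of

$$E_k'(c')=\sum_{|S|=k}\theta^S,\qquad k=1,\dots,n.\tag{12}$$

There are no other complex solutions, by the count in [11]. Indeed, a nonzero vector $c'$ with support $S$ has $E'_{|S|}(c')=\det(G'_{SS})\,(c')^S\ne0$. So (12) has no solutions at infinity, and its solution set is finite. Its equations have degrees $1,\dots,n$, so it has at most $n!$ solutions.

*Step 2: $W$ lies in a hypersurface.* Suppose that the profile for $\pi$ differs from that of $\mathcal G$. By Lemma IV.3 and Proposition IV.5, the analytic function $\omega^\pi-\omega$ is not identically zero. Hence there is a nonempty open set $\Theta_0\subseteq\Theta$ on which $\omega^\pi\ne\omega$ for all such $\pi$.

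Let $\theta\in\Theta_0$ and $(c(\theta),c')\in Z$. Step 1 gives $c'=c^\pi(\theta)$ for some $\pi$. By (8), the equations $m_k=m_k'$ form an invertible Vandermonde system, so $\omega^\pi=\omega$ at this point. The profiles must therefore agree. By Lemma IV.3, the numbered graphs agree, and so do their principal branches. The pair is trivial.

The map $\theta\mapsto c(\theta)$ is continuous and injective, so $c(\Theta_0)$ is open in $\mathbb R^n$. It is disjoint from $W$. The complement of a hypersurface meets every nonempty open subset of $\mathbb R^n$, so $W$ lies in a hypersurface.

*Step 3: the degree.* Consider an irreducible component of $Z$ that contains a nontrivial pair. Trivial pairs form a closed set, so nontrivial pairs are dense in the component. Its projection thus lies in the closure of $W$, which is proper. The components of $Z$ have total degree at most $(n!)^2$. Hence some nonzero polynomial $\Psi_0$ of at most this degree vanishes on $W$.

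*Step 4: conclusion.* By (8), for $c>0$,

$$H(c):=\det\big(m_{i+j-1}(c)\big)_{i,j=1}^n=\prod_i\omega_i\theta_i\prod_{i<j}(\theta_i-\theta_j)^2.$$

This polynomial has degree at most $n^2$. Since $\beta>0$, induction with the first limit in Lemma IV.4 gives a point of $\Theta$ where all $\omega_i$ are positive. So $H$ is nonzero.

Put $\Psi=H\Psi_0$. If $\Psi(c)\ne0$, then (i) follows from (8). By linear independence of exponentials, any $(\mathcal G',c')$ with the same response has the same $n$ pairs $(\theta_i,\omega_i)$. Thus $(c,c')\in Z$. Since $c\notin W$, the pair is trivial. ∎

Call a network with rational weights *generic* if $\Psi(c)\ne0$ for every $\mathcal G'$ with rational weights.

**Corollary V.2.** *For every connected graph with rational weights, almost every $c>0$ gives a generic network. Up to isomorphism, a generic network is the unique network of smallest order that has rational weights and its response.*

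*Proof.* There are countably many $\mathcal G'$, and each excludes a null set. A network of smaller order has too few exponentials. ∎

The competing slopes $c'$ need not be generic. The true slopes can also be taken from a finite set. Suppose that they are independent and uniform on $Q$ positive values. By the Schwartz–Zippel lemma [14], a nonzero polynomial of degree $d$ vanishes with probability at most $d/Q$. So uniqueness among unit-weight networks of order at most $n$ fails with probability at most

$$2^{n(n+1)/2}\big((n!)^2+n^2\big)/Q.$$

Thus $O(n^2)$ random bits per slope suffice.

### B. Identification Theorem

**Theorem V.3.** *Let $\lambda$ be a regular price in the interior of $J$, and suppose that the visible network is generic. In each of the following cases, agent $0$ can determine that network, up to isomorphism, from its own allocations.*

*(i) **Vanishing probes.** It runs Algorithm 1 with $\lambda_k=\lambda$ and*

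$$\epsilon_k\to0,\qquad\eta_{s_k}=o(\epsilon_k^2),\qquad\log(1/\epsilon_k)=o(T_k).$$

*(ii) **Unknown learning rates.** It runs Algorithm 1 with $T_k\to\infty$, using the pair $(\lambda,\epsilon)$ infinitely often for each $\epsilon$ in a fixed sequence tending to zero. Countably many prices can be treated in the same run.*

*(iii) **One wrong estimate.** It knows $n$, all slopes are positive, and $\mu_i^t=\ell_i-y_i^t/c_i$ for $|t-t^*|\le2n$, with unknown constants $\ell_i$. During these $4n+1$ iterations it sends $u^t=\lambda$, except for one different value at $t^*$.*

*In case (i), suppose also that $n$ is known, all slopes are positive and all weights equal one. Fit a unit-weight network of order $n$ to $\hat r_k$, minimizing the uniform error on $[0,1]$ to within $1/k$. Then, up to relabeling, the fitted graph is correct for all large $k$ and the fitted slopes converge to $c$.*

The affine law in (iii) describes agents whose primal functions are exact and quadratic on the allocations they visit.

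*Proof.* By Corollary V.2, it suffices to determine $r$. Since $r$ is analytic, its values on $[0,1]$ are enough.

In case (i), inequality (5) gives $\hat r_k\to r$ uniformly on $[0,1]$. In case (ii), take the upper limit of $\hat r_k(\tau)$ along the repetitions of $(\lambda,\epsilon)$. By (5), it is within $\sqrt{K\kappa(\epsilon)}/\epsilon$ of $r(\tau)$. Now let $\epsilon\to0$.

For (iii), define the linear operator $(\nabla x)^t=(x^{t+1}-x^t)/\alpha_t$ on sequences. It commutes with constant matrices, and (2) gives

$$(\nabla+LC^{-1})\nabla y=-L\mathbf 1\,\nabla u.$$

Put $\chi(s)=\det(sI+LC^{-1})$ and $\nu(s)=\mathbf 1^\top\operatorname{adj}(sI+LC^{-1})L\mathbf 1$. Then

$$\chi(\nabla)\nabla y_0=\nu(\nabla)\nabla u,\qquad\frac{\nu(s)}{\chi(s)}=\sum_i\frac{\omega_i\theta_i}{1+s\theta_i}.$$

Suppose that another such network, of order at most $n$ and with any initial state, produces the same $4n+1$ allocations. Eliminating $y_0$ gives

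$$\big[(\chi'\nu-\chi\nu')(\nabla)\,\nabla u\big]^t=0,\qquad t^*-2n\le t<t^*,$$

where primes refer to the second network. If $s(\chi'\nu-\chi\nu')(s)$ is nonzero, its degree $m$ lies between $1$ and $2n$. At $t=t^*-m$ we have $\nabla^ju=0$ for $1\le j<m$, while $\nabla^mu\ne0$. This is a contradiction. Hence $\nu/\chi=\nu'/\chi'$, and the responses agree.

For the last claim, the fitted responses converge to $r$ on $[0,1]$. Take any subsequence, and refine it so that the fitted graph $\mathcal G'$ is fixed. The sum $\sum_i\omega_i'=|\beta'|^2$ is then fixed. Refine again so that each $\omega_i'$ converges and each $\theta_i'$ converges in $[0,\infty]$.

The function $\theta(1-e^{-\tau/\theta})$ tends to $0$ as $\theta\to0$, and to $\tau$ as $\theta\to\infty$. Since $r$ contains $n$ distinct decaying exponentials, the $n$ limiting eigenvalues must be $\theta_1,\dots,\theta_n$. The trace and determinant of $G'C'$ therefore have finite positive limits. So the fitted slopes have a positive limit point, whose response is $r$.

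By Theorem V.1, this limit network is isomorphic to $(\mathcal G,c)$. The subsequence was arbitrary, which proves the claim. ∎

## VI. Examples and Sharpness

### A. Recovering Costs and Constraints

Let $X_i=[0,\bar x_i]$, $g_i(x)=x$ and $f_i(x)=x^2/(2c_i)-\ell_ix$, with $c_i,\bar x_i>0$. The demand is $c_i(\ell_i-\lambda)$ clipped to $X_i$. Its slope is $c_i$ on $I_i=(\ell_i-\bar x_i/c_i,\ \ell_i)$, and zero outside the closure of $I_i$. Suppose that every $I_i$ lies in $J$.

For almost every $c$, the entries are distinct, and each subvector is generic for the corresponding Kron reduction. Apply Theorem V.3(ii) to a countable dense set of prices. At all but finitely many of them, the observer obtains the set $\{c_i:\lambda\in I_i\}$.

Each value $c_i$ identifies its owner across prices, so the observer recovers $I_i$, and hence $\ell_i$ and $\bar x_i$. Up to relabeling, it learns every cost function and every local constraint. If the intervals $I_i$ have a common point, it also learns the full graph and the position of each agent in it.

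### B. Limits of the Inverse Theorem

None of the three restrictions in Corollary V.2 can simply be dropped.

*Genericity.* Let $n=2$, and compare the unit-weight star centered at $0$ with the triangle. Both have $r(\infty)=c_1+c_2$. The ratio $(\theta_1+\theta_2)/r(\infty)$ is $1$ for the star and $2/3$ for the triangle. When $c_1\ne c_2$, both exponentials appear, and this ratio separates the graphs. When $c_1=c_2$, both responses equal $2c_1(1-e^{-\tau/c_1})$.

*Discrete weights.* By Stieltjes' theorem [5], every response with $n$ distinct exponentials is that of a path with positive real weights and slopes. The rationals can be replaced by any countable set, but not by all positive reals.

*Smallest order.* Split a node into two copies, each with half its slope and half its edge weights. The response does not change.

### C. When Learning Errors Hide the Costs

The square-root relation in Theorem V.3(i) is sharp.

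**Proposition VI.1.** *Let $\alpha_t=(t+1)^{-\gamma}$ and $0<d\le\gamma<1$. Allow learning errors $\delta_i^t=O(t^{-d})$, and require $|u^t-\lambda|=O(t^{-q})$ with $q>0$.*

*(i) If $q<d/2$, a probing schedule satisfies the conditions of Theorem V.3(i).*

*(ii) If $q\ge d/2$, fix the graph, the initial allocations and any deterministic, possibly adaptive, strategy of agent $0$. Let $X_i=[-1,1]$, $g_i(x)=x$ and $f_i(x)=x^2/(2c_i)-\lambda x$. There are admissible oracles under which all messages and allocations are independent of $c\in[1/2,1]^n$.*

*Proof.* For (i), take $s_k=4^k$, $t_k=2\cdot4^k$ and $\epsilon_k=4^{-kq}$, starting from a large $k$. Then $T_k$ has order $4^{k(1-\gamma)}$ and $\eta_{s_k}=O(4^{-kd})$.

For (ii), consider the reference run with $c=\mathbf 1$ and exact costs. Here $\bar y=0$ and $u^t\to\lambda$, so (6) and Lemma IV.1(i) give $y^t\to0$. Eventually $\mu^t=\lambda\mathbf 1-y^t$, and

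$$|y^{t+1}|\le(1-\sigma\alpha_t)|y^t|+K\alpha_tt^{-q}.$$

Since $t^{-q}-(t+1)^{-q}=o(\alpha_tt^{-q})$, induction gives $|y^t|=O(t^{-q})$.

For general $c$, let the oracles return the reference costs at the finitely many early iterations. Afterwards, with $y^t$ denoting the reference run, let them return

$$f_i^t(x)=-\lambda x+\max\Big\{\frac{x^2}{2c_i},\ \frac{x^2}{2}+(y_i^t)^2+t^{-2q}\Big\}.$$

These functions are convex. Because $x^2/2\le x^2/(2c_i)\le x^2$, their errors are $O(t^{-2q})$, and the second term is strictly larger near $x=y_i^t$. The multiplier is therefore $\lambda-y_i^t$. By induction, the run coincides with the reference run. ∎

## VII. Conclusions

The freedom to use inexact costs lets one agent probe a primal decomposition algorithm. For generic slopes, its own allocation determines the network of agents that respond to price, whatever the topology. Learning errors of size $\delta$ can hide the costs from probes of size $O(\sqrt\delta)$, but not from probes that dominate $\sqrt{\delta+\alpha}$.

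These results establish identifiability and consistency. The fitting step searches over graphs, and we give no bound on its conditioning. Whether the reconstruction can be made efficient and numerically stable remains open.

## Appendix: Proof of Lemma IV.1

Both claims can be checked one coordinate at a time. Put $\varphi(x)=p_i(\bar y_i+x)-p_i(\bar y_i)+\lambda x\ge0$. The concave function $h\mapsto\min_x(\varphi(x)+hx)$ vanishes at zero. Its superdifferential is $D_i(\lambda+h)-\bar y_i=-c_ih+o(h)$. Integration gives

$$\min_x\big(\varphi(x)+hx\big)=-c_ih^2/2+o(h^2).\tag{13}$$

Thus $\varphi(x)\ge-hx-(c_i+1)h^2/2$ for small $h$. Taking $h=-x/(c_i+1)$ gives quadratic growth near zero. Convexity extends it to bounded sets, with a smaller constant. This proves (i).

For (ii), we must show that $x=-c_ih$ attains the minimum in (13) up to $o(h^2)$. This is immediate if $c_i=0$. Otherwise choose $-h'\in\partial\varphi(x)$. For fixed $\varepsilon>0$ and small $h\ne0$, the point $\bar y_i+x$ lies strictly between the demands at $\lambda+h+\varepsilon|h|$ and $\lambda+h-\varepsilon|h|$. Monotonicity gives $h'=h+o(h)$. Since $x$ attains the minimum in (13) at $h'$,

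$$\varphi(x)+hx=\varphi(x)+h'x+o(h^2)=-c_ih^2/2+o(h^2).\qquad∎$$
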